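\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\half}{\tfrac12}

\title{Dual ascent distributed Kalman filtering with private convex costs:\\
stability for any number of subiterations and recovery of\\
centralized estimation for detectable linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryu and Back cast distributed Kalman filtering as consensus optimization. Their main theorem says that a dual ascent filter is asymptotically unbiased if enough subiterations are made per sample. We give a different dual ascent filter that has no such threshold and that lets each estimator add a private closed convex cost, such as a constraint, to its quadratic one. The system is linear and time invariant, has positive definite noise weights, and is collectively detectable through the quadratic costs. The network is directed, time varying and uniformly jointly strongly connected, with column stochastic weights. For every number $l^*\ge1$ of subiterations, the error is exponentially input-to-state stable with respect to the noises and the subgradients of the private costs at the true state. Under bounded fourth moments, we also bound the asymptotic root mean square distance to the centralized filter with the same costs. It decays exponentially in $l^*$ for smooth costs with linear equality constraints. It is $O(1/\sqrt{l^*})$ under a uniform Slater condition, which is sharp for this filter. It tends to zero for any fixed convex constraint sets with bounded intersection. In these three cases a windowed version approximates the full-information maximum a posteriori estimate to any accuracy.
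\end{abstract}

\section{Introduction}

A network of estimators that monitors a large plant should ideally be as accurate as a fusion center, although each member sees only its own data and talks to its neighbors only a few times per sample. Often the members also hold knowledge that is not Gaussian, such as a physical constraint on the state or a reading with a nonquadratic likelihood. Distributed Kalman filtering (DKF) is well understood without such knowledge, and much less so with it.

For quadratic costs, consensus filters go back to Olfati-Saber \cite{Olfati}. Consensus on information \cite{BC} and its hybrid with consensus on measurements \cite{Hybrid} are stable with one consensus step per sample, under collective observability and an invertible system matrix. See \cite{ICF} for the related information-weighted consensus filter and \cite{Li} for collective detectability. Stability together with optimality in the limit of many steps is studied in \cite{Battilotti,Yang}. Qian et al.\ \cite{Qian} prove that the true error covariance of consensus on measurements approaches the centralized one exponentially in the number of steps. These results rest on the fact that a quadratic correction reduces to averaging.

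Constraints are treated by local projection in \cite{He}, for linear equalities, and by distributed moving horizon estimation in \cite{Farina,BatMHE}. Those schemes fuse the outcomes of local constrained problems and come with stability guarantees. When the constraints differ between estimators, however, fusing local projections need not approach the centralized constrained estimate, even with unlimited communication (Section~\ref{sec:ex}). For partitioned systems, an iterative scheme that reaches the centralized solution in the limit is given in \cite{IterMHE}. For a single estimator, stability after any number of optimization iterations is proved in \cite{Gharbi}.

Ryu and Back \cite{RB} proposed to regard the correction step as a consensus optimization problem; see \cite{Iqbal,DeCarli} for later work with quadratic costs. They assume an observable pair, a fixed connected undirected graph, a known network size and a known bound on the Laplacian spectrum. The covariance matrices propagated by their filter, DA-DKF, converge to the centralized Riccati solution. Their main theorem provides a threshold $\bar l^*$ such that the mean error tends to zero when $l^*\ge\bar l^*$ subiterations are made per sample. It does not bound the actual error. They list constraints, directed and time-varying graphs, unknown network size and detectability as open directions.

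We strengthen that theorem, with a new algorithm, in all of these directions. The size of the network is replaced by weights that sum to one, for which a single designated estimator suffices. There are three results.

First, the threshold is removed (Theorem~\ref{thm:stab}). Under collective detectability and uniform joint strong connectivity, the filter is exponentially stable for every $l^*\ge1$. The private costs may be any closed convex functions that are subdifferentiable at the true state, and the system matrix may be unstable or singular. A change of algorithm is unavoidable, because DA-DKF can be unstable for all admissible gains (Section~\ref{sec:ex}).

Second, the estimates themselves, and not only their means, approach those of the centralized filter as $l^*$ grows (Theorem~\ref{thm:rec}). This needs bounded fourth moments and one of three conditions: smooth costs with equality constraints (exponential rate), a uniform Slater condition (rate $1/\sqrt{l^*}$), or fixed sets with bounded intersection (no constraint qualification, no rate).

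Third, under the same conditions a windowed version approaches the exact maximum a posteriori (MAP) estimate based on all data and all constraints (Theorem~\ref{thm:map}).

We know of no earlier filter for private convex costs that is both stable for every number of subiterations and convergent to its centralized counterpart. The main ingredients have precedents. With purely quadratic costs, doubly stochastic weights and equal initial weights, the filter reduces to that of \cite{ICF,Hybrid}, and we do not claim single-step stability or exponential recovery as new phenomena in that case. The subiteration is a matrix-weighted form of Pang's dual ascent \cite{Pang}, which combines Dykstra's algorithm \cite{BD} with push-sum \cite{Kempe}. Rates for such methods on a single static problem are in \cite{PangLin,PangSub}. The information-weighted Lyapunov function comes from \cite{BC}. What is new is the link between the two: with suitable weights, the duality gap at the \emph{true state} dominates this Lyapunov function and no subiteration can increase it. The optimization may therefore be stopped at any point.

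Section~\ref{sec:prob} sets up the optimization problem and Section~\ref{sec:alg} presents the filter. Section~\ref{sec:stab} contains the analysis, Section~\ref{sec:ex} two examples and Section~\ref{sec:con} closing comments. The lemmas are proved in the appendices.

\medskip\noindent{\bf Notation}: $|x|$ is the Euclidean norm, $|x|_M^2=x^\top Mx$, and $\|M\|$ is the spectral norm. Symmetric matrices are ordered by positive semidefiniteness. Semicolons stack vectors or matrices vertically. $\partial g$ is the subdifferential of $g$. The indicator $\iota_X$ equals $0$ on $X$ and $+\infty$ elsewhere. For a random vector, $\|x\|_{L^2}=(\E|x|^2)^{1/2}$.

\section{Distributed MAP Filtering as Consensus Optimization}\label{sec:prob}

The system and its $N$ sensors are
\begin{equation}\label{eq:sys}
x_{k+1}=Fx_k+w_k,\qquad y_{i,k}=H_ix_k+v_{i,k},\qquad i=1,\dots,N,
\end{equation}
with $x_k\in\R^n$. Matrices $Q>0$ and $R_i>0$ are given. In the Gaussian case they are the noise covariances, but the noises are arbitrary unless stated otherwise. Put $H=[H_1;\cdots;H_N]$, $\Theta_i=H_i^\top R_i^{-1}H_i$ and $\Theta=\sum_i\Theta_i$. All estimators know $F$ and $Q$. At time $k\ge1$, estimator $i$ alone knows
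\[
\phi_{i,k}(\xi)=\half|y_{i,k}-H_i\xi|^2_{R_i^{-1}}+g_{i,k}(\xi).
\]

\begin{assum}\label{as:det}
$(F,H)$ is detectable.
\end{assum}

\begin{assum}\label{as:cvx}
Each $g_{i,k}:\R^n\to\R\cup\{+\infty\}$ is closed, proper and convex, and there is $s_{i,k}\in\partial g_{i,k}(x_k)$.
\end{assum}

The size of the disturbances at time $k$ is measured by
\[
\nu_k=|w_{k-1}|+\textstyle\sum_i(|v_{i,k}|+|s_{i,k}|).
\]

\begin{rem}
The setting of \cite{RB} has $g_{i,k}=0$. A private closed convex constraint $x_k\in X_{i,k}$ corresponds to $g_{i,k}=\iota_{X_{i,k}}$ and $s_{i,k}=0$. The set may depend on the data, as for a quantized reading. An additional reading with a log-concave likelihood contributes its negative log-likelihood, and $s_{i,k}$ is then minus its score. Assumption~\ref{as:det} concerns the quadratic terms only.
\end{rem}

Let $\psi(S)=(FS^{-1}F^\top+Q)^{-1}$. The centralized information matrices are
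\begin{equation}\label{eq:ric}
\Omega^c_{k|k-1}=\psi(\Omega^c_{k-1}),\qquad \Omega^c_k=\Omega^c_{k|k-1}+\Theta,\qquad\Omega^c_0>0 .
\end{equation}
Since $(F,H)$ is detectable and $Q>0$, $\Omega^c_k$ converges to a positive definite limit that does not depend on $\Omega^c_0$ \cite[Ch.~4]{AM}. For a path $u=[u_j;\cdots;u_k]$ and a prior mean $c$, define
\[
J_{j,k}(u;c)=\half|u_j-c|^2_{\Omega^c_j}+\sum_{t=j+1}^k\Big(\half|u_t-Fu_{t-1}|^2_{Q^{-1}}+\sum_i\phi_{i,t}(u_t)\Big).
\]
There are two centralized benchmarks; see \cite{Rao}. The \emph{MAP estimate} $\hat x^{\rm MAP}_k$, also called the full-information estimate, is the last block of the minimizer of $J_{0,k}(\cdot;\hat x^c_0)$. The recursive \emph{centralized filter} takes the last block of the minimizer of $J_{k-1,k}(\cdot;\hat x^c_{k-1})$, that is,
\begin{equation}\label{eq:cf}
\hat x^c_k=\argmin_\xi\Big\{\half|\xi-F\hat x^c_{k-1}|^2_{\Omega^c_{k|k-1}}+\sum_i\phi_{i,k}(\xi)\Big\}.
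\end{equation}
Both equal the centralized Kalman estimate when all $g_{i,k}$ vanish.

The estimators communicate $l^*$ times per sample. We number these subiterations consecutively across samples. Each has its own deterministic weight matrix $[a_{ij}]$, where $a_{ij}>0$ means that $j$ sends to $i$.

\begin{assum}\label{as:net}
The weight matrices are nonnegative and their columns sum to one. Their diagonal entries and all their nonzero entries are at least some $a\in(0,1)$. For some $B\ge1$, the union of the graphs of any $B$ consecutive subiterations is strongly connected.
\end{assum}

A sender can choose such weights from its out-degree. A fixed connected undirected graph has $B=1$.

Estimator $i$ holds an estimate $\hat x_{i,k}$, a matrix $\Omega_{i,k}>0$ and a weight $\omega_{i,k}>0$, with $\sum_i\omega_{i,k}=1$. The weight is its share of the process noise cost, so it predicts with
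\begin{equation}\label{eq:pred}
\Omega_{i,k|k-1}=\big(F\Omega_{i,k-1}^{-1}F^\top+Q/\omega_{i,k-1}\big)^{-1}.
\end{equation}
With $f_{i,k}(\xi)=\half|\xi-F\hat x_{i,k-1}|^2_{\Omega_{i,k|k-1}}+\phi_{i,k}(\xi)$, the correction step is, as in \cite{RB},
\begin{equation}\tag{P}\label{eq:P}
\text{minimize }\sum_if_{i,k}(\xi_i)\quad\text{subject to }\xi_1=\dots=\xi_N .
\end{equation}
Let $f_k=\sum_if_{i,k}$. This function is closed, strongly convex and finite at $x_k$, so it has a unique minimizer $\xi^\dagger_k$.

\section{Push-Sum Dual Ascent Distributed Kalman Filtering}\label{sec:alg}

We drop the index $k$ from variables that live within one correction step. Estimator $i$ first absorbs its quadratic terms:
\begin{equation}\label{eq:init}
\begin{gathered}
M_{i,0}=\Omega_{i,k|k-1}+\Theta_i,\qquad\lambda_{i,0}=0,\\
\xi_{i,0}=M_{i,0}^{-1}\big(\Omega_{i,k|k-1}F\hat x_{i,k-1}+H_i^\top R_i^{-1}y_{i,k}\big).
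\end{gathered}
\end{equation}
Thus $f_{i,k}(\xi)=\half|\xi-\xi_{i,0}|^2_{M_{i,0}}+g_{i,k}(\xi)$ up to a constant. Subiteration $l\ge1$ begins with the local dual step
\begin{equation}\label{eq:loc}
\begin{aligned}
z_{i,l}&=\argmin_z\big\{g_{i,k}(z)-\lambda_{i,l-1}^\top z+\half|z-\xi_{i,l-1}|^2_{M_{i,l-1}}\big\},\\
\lambda_{i,l}&=\lambda_{i,l-1}+M_{i,l-1}(\xi_{i,l-1}-z_{i,l}).
\end{aligned}
\end{equation}
Its optimality condition is $\lambda_{i,l}\in\partial g_{i,k}(z_{i,l})$. It is followed by the exchange
\begin{equation}\label{eq:mix}
M_{i,l}=\sum_ja_{ij}M_{j,l-1},\qquad \xi_{i,l}=M_{i,l}^{-1}\sum_ja_{ij}M_{j,l-1}z_{j,l}.
\end{equation}

\begin{algorithm}[ht]
\caption{Push-sum dual ascent DKF, estimator $i$}\label{alg}
\begin{algorithmic}[1]
\State Choose $\hat x_{i,0}$, $\Omega_{i,0}>0$ and $\omega_{i,0}>0$, where $\sum_i\omega_{i,0}=1$.
\For{$k=1,2,\dots$}
\State Compute \eqref{eq:pred} and \eqref{eq:init}, and set $\omega_i=\omega_{i,k-1}$.
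\For{$l=1,\dots,l^*$}
\State Compute $z_{i,l}$ and $\lambda_{i,l}$ from \eqref{eq:loc}.
\State Send $a_{ji}\cdot(\omega_i,\,M_{i,l-1},\,M_{i,l-1}z_{i,l})$ to each out-neighbor $j$.
\State Compute \eqref{eq:mix} and replace $\omega_i$ by $\sum_ja_{ij}\omega_j$.
\EndFor
\State Set $\hat x_{i,k}=\xi_{i,l^*}$, $\Omega_{i,k}=M_{i,l^*}$ and $\omega_{i,k}=\omega_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} has no gain to tune. Each subiteration uses one message of $1+n+n(n+1)/2$ numbers per link, and the functions $g_{i,k}$ are never transmitted. For a single estimator holding all the data, with $l^*=1$, the algorithm is exactly \eqref{eq:cf}.

\begin{rem}
If $N$ is known, one can take $\omega_{i,0}=1/N$. Otherwise one designated estimator starts with weight $1$. The others hold zero weight and a zero matrix, and join when their first nonzero message arrives. All have joined after $NB$ subiterations (Appendix~\ref{app:mat}), and the results apply from the next sample on. Stability needs no normalization at all: positive weights with sum $c$ give the same algorithm as normalized weights with $Q/c$ in place of $Q$.
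\end{rem}

We have two goals. The first is a bound on $\hat x_{i,k}-x_k$ for every $l^*\ge1$. The second is a bound, vanishing as $l^*\to\infty$, on
\begin{equation}\label{eq:gap}
\mathsf{gap}(l^*)=\limsup_{k\to\infty}\max_i\|\hat x_{i,k}-\hat x^c_k\|_{L^2}.
\end{equation}

\section{Stability and Performance Analysis}\label{sec:stab}

The weights and matrices in Algorithm~\ref{alg} evolve independently of the estimates, so we treat them first (Lemma~\ref{lem:mat}). A monotonicity property of the subiterations (Lemma~\ref{lem:en}) then gives stability (Theorem~\ref{thm:stab}). Next we bound the error with which \eqref{eq:P} is solved (Lemma~\ref{lem:acc}) and propagate it through time (Theorem~\ref{thm:rec}). The comparison with the MAP estimate comes last (Lemma~\ref{lem:dec} and Theorem~\ref{thm:map}).

The constants $C>0$ and $\rho\in(0,1)$ may change from line to line. They, and $\mu,\gamma\in(0,1)$ below, depend only on $F,Q,H_i,R_i,N,a,B$ and the initial weights and information matrices. Where Assumption~\ref{as:reg} is in force, they may also depend on its $\Gamma_i$, $\kappa$, $r$ and moment bounds. They do not otherwise depend on the $g_{i,k}$ or the graphs, and they never depend on $k$ or $l^*$.

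\begin{lem}\label{lem:mat}
Under Assumptions~\ref{as:det} and~\ref{as:net}, all the matrices $M_{i,l}$, $\Omega_{i,k}$ and $\Omega_{i,k|k-1}$ lie between $C^{-1}I$ and $CI$. There is $\mu\in(0,1)$ such that
\begin{equation}\label{eq:contr}
F^\top\Omega_{i,k|k-1}F\le\mu^2\Omega_{i,k-1},\qquad F^\top\Omega^c_{k|k-1}F\le\mu^2\Omega^c_{k-1}.
\end{equation}
Moreover, $\Xi_{i,k}:=\Omega_{i,k|k-1}-\omega_{i,k-1}\Omega^c_{k|k-1}$ satisfies $\limsup_k\|\Xi_{i,k}\|\le C\rho^{l^*}$.
\end{lem}

The proof is in Appendix~\ref{app:mat}. Now fix $k$. For $l\ge1$ and any $u$ with $f_k(u)<\infty$, define
\begin{align*}
D_{i,l}(u)&=g_{i,k}(u)-g_{i,k}(z_{i,l})-\lambda_{i,l}^\top(u-z_{i,l})\ \ge0,\\
E_l(u)&=\sum_i\Big(\half|z_{i,l}-u|^2_{M_{i,l-1}}+D_{i,l}(u)\Big).
\end{align*}
Put $M=\sum_iM_{i,0}$ and $q=\sum_iM_{i,0}\xi_{i,0}$. The next lemma shows that $E_l(u)$ acts as a duality gap: it equals $f_k(u)$ minus a lower bound on $f_k$, and this bound increases with $l$.

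\begin{lem}\label{lem:en}
Under Assumptions~\ref{as:cvx} and~\ref{as:net}, the following hold.
\begin{enumerate}
\item[(i)] $\sum_iM_{i,l}=M$ and $\sum_i(M_{i,l-1}z_{i,l}+\lambda_{i,l})=q$, and $f_k(u)-E_l(u)$ does not depend on $u$.
\item[(ii)] $\half\sum_i|\xi_{i,l}-u|^2_{M_{i,l}}\le E_l(u)$. For $l<l^*$, with the weights of subiteration $l$,
\[
E_l(u)-E_{l+1}(u)\ge\half\sum_{i,j}a_{ij}|z_{j,l}-\xi_{i,l}|^2_{M_{j,l-1}}+\half\sum_i|z_{i,l+1}-\xi_{i,l}|^2_{M_{i,l}} .
\]
\item[(iii)] $E_1(x_k)\le\half\sum_i|\xi_{i,0}-x_k-M_{i,0}^{-1}s_{i,k}|^2_{M_{i,0}}$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:en}.

\begin{thm}\label{thm:stab}
Under Assumptions~\ref{as:det}--\ref{as:net}, for every $l^*\ge1$ and all disturbance sequences, Algorithm~\ref{alg} satisfies
\[
\max_i|\hat x_{i,k}-x_k|\le C\mu^k\max_i|\hat x_{i,0}-x_0|+C\sum_{t=1}^k\mu^{k-t}\nu_t,\qquad k\ge0 .
\]
\end{thm}

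\begin{proof}
Let $e_{i,k}=\hat x_{i,k}-x_k$ and $V_k=\sum_i|e_{i,k}|^2_{\Omega_{i,k}}$. From \eqref{eq:sys} and \eqref{eq:init},
\begin{equation}\label{eq:e0}
M_{i,0}(\xi_{i,0}-x_k)-s_{i,k}=\Omega_{i,k|k-1}Fe_{i,k-1}+\big(H_i^\top R_i^{-1}v_{i,k}-\Omega_{i,k|k-1}w_{k-1}-s_{i,k}\big).
\end{equation}
Since $M_{i,0}\ge\Omega_{i,k|k-1}$, inequality \eqref{eq:contr} gives
\[
|\Omega_{i,k|k-1}Fe_{i,k-1}|_{M_{i,0}^{-1}}\le|Fe_{i,k-1}|_{\Omega_{i,k|k-1}}\le\mu|e_{i,k-1}|_{\Omega_{i,k-1}}.
\]
The last bracket in \eqref{eq:e0} has $M_{i,0}^{-1}$-norm at most $C\nu_k$. By Lemma~\ref{lem:en}(ii) and (iii) and the triangle inequality for the stacked vectors,
\begin{equation}\label{eq:V}
\sqrt{V_k}\le\sqrt{2E_{l^*}(x_k)}\le\sqrt{2E_1(x_k)}\le\mu\sqrt{V_{k-1}}+C\nu_k .
\end{equation}
Iterate this inequality and use the bounds on $\Omega_{i,k}$ from Lemma~\ref{lem:mat}.
\end{proof}

To estimate \eqref{eq:gap} we regard the data as random, with the $g_{i,k}$ depending measurably on the outcome.

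\begin{assum}\label{as:reg}
The initial errors $\hat x_{i,0}-x_0$ and $\hat x^c_0-x_0$ have finite fourth moments, and $\sup_k\E\nu_k^4<\infty$. One of the following cases holds for all $i$ and $k$. In the first two,
\[
g_{i,k}=h_{i,k}+\iota_{\{\xi:\ \Gamma_i\xi=\Gamma_ix_k\}},
\]
where $h_{i,k}$ is closed, proper and convex and $\Gamma_i$ is a fixed matrix, possibly zero.
\begin{enumerate}
\item[(a)] \emph{Smooth costs.} $h_{i,k}$ is differentiable on $\R^n$ with a $\kappa$-Lipschitz gradient.
\item[(b)] \emph{Uniform Slater condition.} There are a constant $r>0$, points $x^\circ_k$ with $\Gamma_ix^\circ_k=\Gamma_ix_k$, and numbers $\beta_k\ge|x^\circ_k-x_k|$ with $\sup_k\E\beta_k^4<\infty$, such that $h_{i,k}(\xi)\le h_{i,k}(x_k)+\beta_k^2$ whenever $|\xi-x^\circ_k|\le r$.
\item[(c)] \emph{Fixed sets.} $g_{i,k}=\iota_{X_i}$ for deterministic closed convex sets $X_i$ whose intersection $X$ is bounded.
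\end{enumerate}
\end{assum}

When the $h_{i,k}$ are indicators, (b) asks that the sets share a ball of radius $r$ that is not too far from the state. In case (c), define
\[
\varpi(t)=\sup\{\dist(z,X):\ \max_i\dist(z,X_i)\le t\}.
\]
The convex function $\max_i\dist(\cdot,X_i)$ has the nonempty bounded sublevel set $X$, so all its sublevel sets are compact. Hence $\varpi$ is finite and $\varpi(t)\to0$ as $t\to0$.

\begin{lem}\label{lem:acc}
Let Assumptions~\ref{as:det}--\ref{as:reg} hold. Put $\sigma_k=\nu_k+\max_i|\hat x_{i,k-1}-x_{k-1}|$ and $\mathsf{err}_k=\max_i|\hat x_{i,k}-\xi^\dagger_k|$. Then $|\xi^\dagger_k-x_k|+\mathsf{err}_k\le C\sigma_k$. In addition, with $\epsilon=(\log(1+l^*))^{-1/2}$,
\begin{align*}
\mathsf{err}_k&\le C\rho^{l^*}\sigma_k&&\text{in case (a)},\\
\mathsf{err}_k&\le C(\sigma_k+\sigma_k^2+\beta_k^2)/\sqrt{l^*}&&\text{in case (b)},\\
\mathsf{err}_k^2&\le C\epsilon\sigma_k^2+C\sigma_k\varpi(C\epsilon\sigma_k)&&\text{in case (c)}.
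\end{align*}
\end{lem}

The proof is in Appendix~\ref{app:acc}.

\begin{thm}\label{thm:rec}
Let Assumptions~\ref{as:det}--\ref{as:reg} hold. For all $l^*\ge1$,
\[
\mathsf{gap}(l^*)\le C\rho^{l^*}\ \text{ in case (a)},\qquad \mathsf{gap}(l^*)\le C/\sqrt{l^*}\ \text{ in case (b)}.
\]
In case (c), $\mathsf{gap}(l^*)\to0$ as $l^*\to\infty$.
\end{thm}

\begin{proof}
Let $\phi=\sum_i\phi_{i,k}$, $e=\xi_k^\dagger-\hat x^c_k$ and $\zeta_k=\max_i|\hat x_{i,k}-\hat x^c_k|_{\Omega^c_k}$. The optimality conditions of \eqref{eq:P} and \eqref{eq:cf} are
\[
-\sum_i\Omega_{i,k|k-1}(\xi^\dagger_k-F\hat x_{i,k-1})\in\partial\phi(\xi^\dagger_k),\qquad
-\Omega^c_{k|k-1}(\hat x^c_k-F\hat x^c_{k-1})\in\partial\phi(\hat x^c_k).
\]
Because $\phi-\half|\cdot|_\Theta^2$ is convex, the inner product of $e$ with the difference of these subgradients is at least $|e|^2_\Theta$. Substituting $\Omega_{i,k|k-1}=\omega_{i,k-1}\Omega^c_{k|k-1}+\Xi_{i,k}$ gives
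\[
|e|^2_{\Omega^c_k}\le e^\top\Omega^c_{k|k-1}F\sum_i\omega_{i,k-1}(\hat x_{i,k-1}-\hat x^c_{k-1})-e^\top\sum_i\Xi_{i,k}(\xi^\dagger_k-F\hat x_{i,k-1}).
\]
By \eqref{eq:contr}, the first term is at most $\mu|e|_{\Omega^c_k}\zeta_{k-1}$. By Lemma~\ref{lem:acc}, $|\xi^\dagger_k-F\hat x_{i,k-1}|\le C\sigma_k$. Therefore
\[
\zeta_k\le\mu\zeta_{k-1}+C\sigma_k\max_i\|\Xi_{i,k}\|+C\,\mathsf{err}_k .
\]
Theorem~\ref{thm:stab} and Minkowski's inequality give $\sup_k\E\sigma_k^4\le C$. The $\Xi_{i,k}$ are deterministic, so taking $L^2$ norms and using Lemma~\ref{lem:mat} yields
\[
\mathsf{gap}(l^*)\le C\rho^{l^*}+C\sup_k\|\mathsf{err}_k\|_{L^2}.
\]
Cases (a) and (b) now follow from Lemma~\ref{lem:acc}. In case (c), use the last bound of that lemma where $\sigma_k\le\epsilon^{-1/2}$, and use $\mathsf{err}_k^2\le C\sigma_k^2\le C\epsilon\sigma_k^4$ elsewhere. This gives $\E\,\mathsf{err}_k^2\le C\epsilon+C\varpi(C\sqrt\epsilon)$, which tends to zero uniformly in $k$.
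\end{proof}

The Gaussian case contains the conclusion of the main theorem of \cite{RB}, now with $\bar l^*=1$, together with a statement about the actual error.

\begin{cor}
Let Assumptions~\ref{as:det} and~\ref{as:net} hold, with $g_{i,k}=0$ and deterministic initial estimates. Let $x_0\sim\mathsf N(\hat x^c_0,(\Omega^c_0)^{-1})$, $w_k\sim\mathsf N(0,Q)$ and $v_{i,k}\sim\mathsf N(0,R_i)$ all be independent. Then, for every $l^*\ge1$, the error $e_{i,k}=\hat x_{i,k}-x_k$ satisfies
\[
|\E e_{i,k}|\le C\mu^k\max_j|\E e_{j,0}|,\qquad
\limsup_{k\to\infty}\big\|\E\{e_{i,k}e_{i,k}^\top\}-(\Omega^c_k)^{-1}\big\|\le C\rho^{l^*}.
\]
\end{cor}

\begin{proof}
The errors are linear in the initial errors and the noises, with deterministic coefficients. Their means are therefore the errors of a noise-free run, and Theorem~\ref{thm:stab} applies. Next, $\hat x^c_k$ is the conditional mean of $x_k$ given the measurements up to time $k$, and $\hat x_{i,k}$ is a function of these measurements. Hence
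\[
\E\{e_{i,k}e_{i,k}^\top\}=(\Omega^c_k)^{-1}+\E\{(\hat x_{i,k}-\hat x^c_k)(\hat x_{i,k}-\hat x^c_k)^\top\}.
\]
Apply case (a) of Theorem~\ref{thm:rec}.
\end{proof}

For nonquadratic costs, $\hat x^c_k$ generally differs from $\hat x^{\rm MAP}_k$. To reach the latter we run the same algorithm on windows of length $p$. The vector $\mathbf x_k=[x_{k-p+1};\cdots;x_k]$ obeys
\[
\mathbf x_k=\mathbf F\mathbf x_{k-p}+\mathbf T[w_{k-p};\cdots;w_{k-1}].
\]
Here $\mathbf F$ applies $[F;\cdots;F^p]$ to the last block of its argument, and $\mathbf T$ is block lower triangular with $(t,j)$ block $F^{t-j}$. The \emph{lifted problem} has this system, the process weight $\mathbf T(I_p\otimes Q)\mathbf T^\top>0$, the sensor matrices $I_p\otimes H_i$ and $I_p\otimes R_i$, and the private costs $\sum_{t=k-p+1}^kg_{i,t}(u_t)$.

The \emph{windowed filter} runs one copy of Algorithm~\ref{alg} on the lifted problem for each residue of $k$ modulo $p$. The copy that starts at $k_0\in\{0,\dots,p-1\}$ has initial state $[0;\cdots;0;x_{k_0}]$ and initial estimates $[0;\cdots;0;F^{k_0}\hat x_{i,0}]$. One copy is active at each sample, so there are still $l^*$ subiterations per sample, now in dimension $pn$. The output $\hat x^{[p]}_{i,k}$ is the last block of the active estimate.

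\begin{lem}\label{lem:dec}
Let Assumptions~\ref{as:det} and~\ref{as:cvx} hold. If $u$ minimizes $J_{j,k}(\cdot;c)$ and $b$ is a subgradient of this function at $u'$, then
\[
|u'_t-u_t|\le C\sum_{t'=j}^k\gamma^{|t-t'|}|b_{t'}|,\qquad j\le t\le k,
\]
with $C$ and $\gamma\in(0,1)$ independent of $j$, $k$ and $c$.
\end{lem}

This is a decay estimate of the type in \cite{Demko,Shin}. Appendix~\ref{app:dec} proves the nonsmooth form needed here.

\begin{thm}\label{thm:map}
Let Assumptions~\ref{as:det}--\ref{as:reg} hold. For all $p\ge1$ and $l^*\ge B$,
\[
\limsup_{k\to\infty}\max_i\|\hat x^{[p]}_{i,k}-\hat x^{\rm MAP}_k\|_{L^2}\le C\gamma^p+\mathsf{gap}_p(l^*).
\]
Here $C$ and $\gamma$ do not depend on $p$, and $\mathsf{gap}_p$ satisfies the conclusions of Theorem~\ref{thm:rec} with constants that depend on $p$. Any accuracy is thus reached by choosing first $p$ and then $l^*$.
\end{thm}

\begin{proof}
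We first check the assumptions for the lifted problem. Suppose that $\mathbf F$ has an eigenvector in the kernel of $I_p\otimes H$, with eigenvalue $|\alpha|\ge1$ and last block $u$. The eigenvector is $\alpha^{-1}[Fu;\cdots;F^pu]$, so $u\ne0$, $F^pu=\alpha u$, and $HF^tu=0$ for all $t\ge1$. Detectability forces $F^tu\to0$, a contradiction. Thus Assumption~\ref{as:det} lifts.

Each copy sees blocks of $l^*\ge B$ consecutive graphs, so Assumption~\ref{as:net} holds for it with $2B$ in place of $B$. Assumptions~\ref{as:cvx} and~\ref{as:reg} lift by stacking; in case (b), keep $r$ and add the $\beta_t^2$.

Start the lifted centralized filter of each copy from the true state, with information matrix $I_p\otimes\Omega^c_{k_0}$. Let $\check x_k$ be the last block of its estimate. Theorem~\ref{thm:rec} bounds
\[
\mathsf{gap}_p(l^*):=\limsup_k\max_i\|\hat x^{[p]}_{i,k}-\check x_k\|_{L^2}
\]
as claimed. The lifted Riccati recursion computes the Gaussian posterior covariance of the window, whose last diagonal block is $(\Omega^c_k)^{-1}$. Hence $\check x_k$ is the last block of the minimizer of $J_{k-p,k}(\cdot;\check x_{k-p})$.

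At the true path, $J_{j,k}(\cdot;c)$ has a subgradient with
\[
|b_j|\le C(|x_j-c|+\nu_{j+1}),\qquad |b_t|\le C(\nu_t+\nu_{t+1})\quad(t>j).
\]
Let $u^*$ minimize $J_{0,k}(\cdot;\hat x^c_0)$. Lemma~\ref{lem:dec}, with $j=0$ and with $j=k-p$, gives
\[
\|u^*_t-x_t\|_{L^2}\le C\quad(t\le k),\qquad
\|\check x_k-x_k\|_{L^2}\le C\gamma^p\|\check x_{k-p}-x_{k-p}\|_{L^2}+C .
\]
So $\limsup_k\|\check x_k-x_k\|_{L^2}\le C$, uniformly over all $p$ with $C\gamma^p\le\half$. The finitely many remaining $p$ are covered by Theorem~\ref{thm:stab} for a single estimator.

Finally, let $j=k-p$ and restrict $u^*$ to the times $j,\dots,k$. By the optimality of $u^*$, the function $J_{j,k}(\cdot;\check x_j)$ has a subgradient there with $b_t=0$ for $t>j$ and
\[
b_j=\Omega^c_j(u^*_j-\check x_j)-F^\top Q^{-1}(u^*_{j+1}-Fu^*_j).
\]
The preceding bounds give $\limsup_k\|b_j\|_{L^2}\le C$. Lemma~\ref{lem:dec} then yields $\limsup_k\|\check x_k-\hat x^{\rm MAP}_k\|_{L^2}\le C\gamma^p$.
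\end{proof}

\section{Examples}\label{sec:ex}

Both examples are solved in closed form.

\medskip\noindent{\bf The threshold of DA-DKF cannot be dropped.}
Take $n=1$, $F=2$, $Q=R_i=1$, $H_1=1$ and $H_2=H_3=0$, on the path with three nodes and unit weights. Its Laplacian $L$ has largest eigenvalue $3$, so the gains allowed in \cite{RB} satisfy $0<\alpha_i<2/9$ and $\epsilon_i>0$. Let $l^*=1$, let the local covariances have their limiting value $P^*$, and put $c=1/(3P^*)$. The mean error of DA-DKF then has the transition matrix
\[
2K(cI-LAL),\qquad K=\diag\{\Theta_i+c\}^{-1},\quad A=\diag\{\alpha_i/(3P^*+\epsilon_i)\}<\tfrac29cI .
\]
For $u=[0;1;2]$ we have $|Lu|^2=2$ and $u^\top K^{-1}u=5c$. By the Rayleigh principle, the matrix has an eigenvalue larger than $2(5-4/9)/5=82/45$. It is unstable for every admissible gain, whereas Algorithm~\ref{alg} is stable on this network by Theorem~\ref{thm:stab}.

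\medskip\noindent{\bf The rate in case (b) is sharp, and the dual variables are needed.}
Take $n=N=2$, $F=0$, $Q=H_i=I$, $R_i=2I$ and $a_{ij}=\omega_{i,0}=\half$. For $0<\theta\le\pi/4$ let
\[
c_1=[\sin\theta;\cos\theta],\qquad c_2=[-\sin\theta;\cos\theta],\qquad g_{i,k}=\iota_{\{\xi:\ c_i^\top\xi\le0\}} .
\]
Let $x_k=0$ and $v_{i,k}=2c_1$. Case (b) holds uniformly in $\theta$, with $\Gamma_i=0$, $x^\circ_k=[0;-1]$, $r=\half$ and $\beta_k=1$.

At every sample, $M_{i,l}=I$, $\xi_{i,0}=c_1$ and $\hat x^c_k=0$. The iterates are $\lambda_{i,l}=t_{i,l}c_i$ and $\xi_{i,l}=c_1-\half(\lambda_{1,l}+\lambda_{2,l})$, where $t_{i,l+1}=\max\{0,\,t_{i,l}+c_i^\top\xi_{i,l}\}$. By induction,
\begin{gather*}
t_{1,l}=2-\cos^{2l}\theta-\sin^{2l}\theta,\qquad t_{2,l}=\cos^{2l}\theta-\sin^{2l}\theta,\\
\xi_{i,l}=[\sin\theta\cos^{2l}\theta;\ \cos\theta\sin^{2l}\theta].
\end{gather*}
The choice $\sin^2\theta=1/(2l^*)$ gives $\mathsf{gap}(l^*)\ge1/\sqrt{8l^*}$. So the uniform bound of Theorem~\ref{thm:rec} in case (b) has the right order for Algorithm~\ref{alg}.

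Now hold the $\lambda_{i,l}$ at zero, so that the estimators only project and fuse. After the first subiteration the second constraint holds, and the iterates then move along $-c_1$ to the boundary of the first. Their limit is $\half\cos2\theta\,(c_1\cos2\theta-c_2)$. For $\theta=\pi/8$ the gap therefore tends to $1/4$ as $l^*\to\infty$.

\section{Conclusion}\label{sec:con}

When dual ascent is carried out in the information metrics of the estimators, no subiteration can increase the duality gap at the true state. For detectable linear systems on uniformly jointly strongly connected directed networks, this gives a filter with private convex costs that is stable for any number of subiterations. Under Assumption~\ref{as:reg} it approaches the centralized filter as that number grows, and its windowed version approaches the MAP estimate.

Some limitations remain. The constants are not optimized and may grow quickly with $N$ and $B$. Detectability must come from the quadratic costs. For finite $l^*$ the estimates need not satisfy the constraints exactly. It would be interesting to find an accelerated subiteration that improves on $1/\sqrt{l^*}$ and keeps \eqref{eq:V}.

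\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:mat}}\label{app:mat}

\emph{1) Products of weight matrices.} These facts are standard for push-sum. Let $\tau=NB$ and $\delta=a^\tau$, and write later factors on the left. As factors are added, the support of a column never shrinks, and it grows within every $B$ steps until it is full. So a product of $\tau$ consecutive matrices has all entries at least $\delta$. Multiplication on the right by a column stochastic matrix preserves this bound, so it holds for longer products too. In particular, every product of consecutive matrices has diagonal entries at least $\delta$, and
\[
\underline\omega:=\delta\min_j\omega_{j,0}\le\omega_{i,k}\le1 .
\]
Multiplying a row vector by a column stochastic matrix does not increase the spread of its entries. The spread shrinks by the factor $1-\delta$ if all entries of the matrix are at least $\delta$.

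Let $\Phi_k=[\Phi_k^{ij}]$ be the product of the $l^*$ matrices used at time $k$. Then $\omega_{i,k}=\sum_j\Phi_k^{ij}\omega_{j,k-1}$ is a convex combination of the entries of row $i$. Hence, for $l^*\ge\tau$,
\begin{equation}\label{eq:spread}
|\Phi_k^{ij}/\omega_{i,k}-1|\le\epsilon_*:=\delta^{-1}(1-\delta)^{\lfloor l^*/\tau\rfloor}.
\end{equation}

\emph{2) The recursion and the upper bound.} Let $S_{i,k}=\Omega_{i,k}/\omega_{i,k}$. Then $\Omega_{i,k|k-1}=\omega_{i,k-1}\psi(S_{i,k-1})$ and
\begin{equation}\label{eq:S}
S_{i,k}=\sum_j\frac{\Phi_k^{ij}}{\omega_{i,k}}\big(\omega_{j,k-1}\psi(S_{j,k-1})+\Theta_j\big).
\end{equation}
Since $\psi\le Q^{-1}$, we have $\sum_iM_{i,l}=\sum_iM_{i,0}\le Q^{-1}+\Theta$. This gives the upper bounds.

The formula
\[
z^\top\psi(S)z=\min_u\{u^\top Su+|z-Fu|^2_{Q^{-1}}\}
\]
extends $\psi$ to $S\ge0$. It shows that $\psi$ is monotone and concave and that $\ker\psi(S)=F\ker S$. It also gives $\psi(cS)\ge c\psi(S)$ for $0\le c\le1$, and the reverse inequality for $c\ge1$. Dropping $\Theta_j$ in \eqref{eq:S} and applying Jensen's inequality repeatedly, we get
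\begin{equation}\label{eq:jen}
S_{i,k+t}\ge\sum_jb_{ij}\psi^t(S_{j,k}),\qquad b_{ij}=\frac{[\Phi_{k+t}\cdots\Phi_{k+1}]_{ij}\,\omega_{j,k}}{\omega_{i,k+t}},\qquad\sum_jb_{ij}=1,
\end{equation}
where $\psi^t$ is the $t$-fold composition.

\emph{3) Observable directions.} Let $c_0=\delta\underline\omega$. The diagonal term of \eqref{eq:S} gives $S_{j,k}\ge c_0(\psi(S_{j,k-1})+\Theta_j)$. Hence $S_{j,k}\ge G_{j,n}$ for $k\ge n$, where
\[
G_{j,0}=0,\qquad G_{j,t+1}=c_0(\psi(G_{j,t})+\Theta_j).
\]
We have $\ker G_{j,t+1}=(F\ker G_{j,t})\cap\ker H_j$. So every vector in $\ker G_{j,n}$ has the form $F^{n-1}u$ with $H_jF^tu=0$ for $0\le t<n$. It thus lies in the unobservable subspace of $(F,H_j)$, which is invariant under $F$. By \eqref{eq:jen} with $t=\tau$,
\begin{equation}\label{eq:G}
S_{i,k}\ge G:=c_0\sum_j\psi^\tau(G_{j,n}),\qquad k\ge n+\tau,
\end{equation}
and $\ker G$ lies in the unobservable subspace of $(F,H)$. Let $\Pi$ be the spectral projector of $F$ for the eigenvalues inside the unit circle. By detectability, $\Pi z=z$ for $z\in\ker G$.

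\emph{4) The remaining directions.} Choose $m\ge n+\tau$ with $\|F^m\Pi\|^2\le1/6$, and put $Q_m=\sum_{t=0}^{m-1}F^tQ(F^t)^\top$. Choose $\eta>0$ with $\eta\|\Pi Q_m^{1/2}\|^2\le1/6$, and let $Y=(F^m(F^m)^\top+\eta Q_m)^{-1}$. Then
\[
z^\top Yz=\min\{|u|^2+|u'|^2:\ F^mu+\sqrt\eta\,Q_m^{1/2}u'=z\}.
\]
For $z\in\ker G$, applying $\Pi$ to the constraint gives $|z|^2\le(|u|^2+|u'|^2)/3$. Thus $Y-2I$ is positive definite on $\ker G$. By Finsler's lemma, $\varepsilon Y+G\ge2\varepsilon I$ for all small $\varepsilon>0$.

Take $\varepsilon_0>0$ with $\varepsilon_0I\le S_{i,0}\le\varepsilon_0^{-1}I$. By \eqref{eq:jen}, $S_{i,k}\ge\psi^k(\varepsilon_0I)>0$. We can therefore fix such an $\varepsilon\le\eta$, independent of $l^*$, with $S_{i,k}\ge\varepsilon I$ for all $k<m$. If $S_{j,k}\ge\varepsilon I$ for all $j$, then \eqref{eq:jen} gives
\[
S_{i,k+m}\ge\psi^m(\varepsilon I)=\varepsilon\big(F^m(F^m)^\top+\varepsilon Q_m\big)^{-1}\ge\varepsilon Y .
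\]
Averaging with \eqref{eq:G} gives $S_{i,k+m}\ge\varepsilon I$. By induction this bound holds at all times. Consequently $\Omega_{i,k}\ge\underline\omega\varepsilon I$, $\Omega_{i,k|k-1}\ge\underline\omega\psi(\varepsilon I)$ and $M_{i,l}\ge\delta\Omega_{i,k|k-1}$.

\emph{5) Contraction.} Let $P=\Omega_{i,k-1}^{-1}$. Then $FPF^\top\le CQ\le CQ/\omega_{i,k-1}$, so $FPF^\top\le\mu^2\Omega_{i,k|k-1}^{-1}$ with $\mu^2=C/(1+C)$. Equivalently, $\|\Omega_{i,k|k-1}^{1/2}FP^{1/2}\|\le\mu$, which is the first part of \eqref{eq:contr}. The second part follows in the same way, because $(\Omega^c_k)^{-1}$ is bounded.

\emph{6) Comparison with the centralized matrices.} If $\epsilon_*>\half$, then $\|\Xi_{i,k}\|\le C\epsilon_*$ by boundedness. Otherwise $l^*\ge\tau$. Let $\underline S_k$ and $\overline S_k$ solve the recursion $S\mapsto\psi(S)+\Theta$ from $\varepsilon_0I$ and $\varepsilon_0^{-1}I$. Induction using \eqref{eq:spread}, \eqref{eq:S} and the scaling inequalities for $\psi$ gives
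\[
(1-\epsilon_*)\underline S_k\le S_{i,k}\le(1+\epsilon_*)\overline S_k .
\]
Both sequences have the same limit as $\Omega^c_k$, and $\psi$ is Lipschitz on compact sets of positive definite matrices. Hence $\limsup_k\|\Xi_{i,k}\|\le C\epsilon_*\le C\rho^{l^*}$. \qed

\section{Proof of Lemma~\ref{lem:en}}\label{app:en}

(i) The local step gives $M_{i,l-1}z_{i,l}+\lambda_{i,l}=M_{i,l-1}\xi_{i,l-1}+\lambda_{i,l-1}$. Because the columns of the weight matrix sum to one, the exchange gives $\sum_iM_{i,l}=\sum_iM_{i,l-1}$ and $\sum_iM_{i,l}\xi_{i,l}=\sum_iM_{i,l-1}z_{i,l}$. This proves the two identities. They show that $E_l(u)$, like $f_k(u)$, equals $\half u^\top Mu-q^\top u+\sum_ig_{i,k}(u)$ plus a constant.

(ii) The point $\xi_{i,l}$ minimizes $\sum_ja_{ij}|z_{j,l}-\cdot|^2_{M_{j,l-1}}$, so
\[
\sum_ja_{ij}|z_{j,l}-u|^2_{M_{j,l-1}}=|\xi_{i,l}-u|^2_{M_{i,l}}+\sum_ja_{ij}|z_{j,l}-\xi_{i,l}|^2_{M_{j,l-1}} .
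\]
Summing over $i$ gives
\begin{equation}\label{eq:Emix}
E_l(u)=\sum_i\Big(\half|\xi_{i,l}-u|^2_{M_{i,l}}+D_{i,l}(u)\Big)+\half\sum_{i,j}a_{ij}|z_{j,l}-\xi_{i,l}|^2_{M_{j,l-1}},
\end{equation}
which contains the first claim. Write $z=z_{i,l+1}$. By \eqref{eq:loc},
\begin{align*}
\half|\xi_{i,l}-u|^2_{M_{i,l}}-\half|z-u|^2_{M_{i,l}}&=\half|\xi_{i,l}-z|^2_{M_{i,l}}+(\lambda_{i,l+1}-\lambda_{i,l})^\top(z-u),\\
D_{i,l}(u)-D_{i,l+1}(u)&=D_{i,l}(z)-(\lambda_{i,l+1}-\lambda_{i,l})^\top(z-u).
\end{align*}
Here $D_{i,l}(z)$ is given by the same formula as before and is nonnegative. Adding the two lines and inserting the result in \eqref{eq:Emix} proves the second claim.

(iii) Put $e=\xi_{i,0}-x_k-M_{i,0}^{-1}s_{i,k}$ and $e'=z_{i,1}-x_k$, so that $\lambda_{i,1}-s_{i,k}=M_{i,0}(e-e')$. The subgradient inequality at $x_k$ gives $D_{i,1}(x_k)\le(\lambda_{i,1}-s_{i,k})^\top e'$. Hence
\[
\half|e'|^2_{M_{i,0}}+D_{i,1}(x_k)\le e^\top M_{i,0}e'-\half|e'|^2_{M_{i,0}}\le\half|e|^2_{M_{i,0}} .
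\]
Sum over $i$. \qed

\section{Proof of Lemma~\ref{lem:acc}}\label{app:acc}

We drop the index $k$ and put $\Delta_l=E_l(\xi^\dagger)$, which is nonnegative and nonincreasing. By Lemma~\ref{lem:mat}, all weighted norms below are uniformly equivalent to the Euclidean norm.

\emph{1) A priori bounds.} By \eqref{eq:e0} and \eqref{eq:V}, $|\xi_{i,0}-x|\le C\sigma$ and $E_l(x)\le C\sigma^2$. Lemma~\ref{lem:en}(i) gives $E_l(x)=\Delta_l+f(x)-f(\xi^\dagger)$. Together with strong convexity, this yields
\begin{equation}\label{eq:apr}
\Delta_l\le C\sigma^2,\qquad \half|x-\xi^\dagger|^2_M\le f(x)-f(\xi^\dagger)\le C\sigma^2 .
\end{equation}
Also $\mathsf{err}^2\le C\Delta_{l^*}$ by Lemma~\ref{lem:en}(ii). This proves the first claim, and it proves the others when $l^*\le B$. From now on $l^*>B$. Since $q=\sum_iM_{i,0}\xi_{i,0}$, and $\xi_{i,0}$, $z_{i,l}$ and $\xi^\dagger$ are all within $C\sigma$ of $x$,
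\begin{equation}\label{eq:sums}
|q-M\xi^\dagger|+\Big|\sum_i\lambda_{i,l}\Big|+\sum_i|\lambda_{i,1}|\le C\sigma .
\end{equation}

\emph{2) Disagreement.} For $l+B\le l^*$ let $d_l=\Delta_l-\Delta_{l+B}$. By Lemma~\ref{lem:en}(ii), for $l\le t<l+B$,
\begin{equation}\label{eq:steps}
|z_{i,t+1}-\xi_{i,t}|\le C\sqrt{d_l},\qquad |z_{j,t}-\xi_{i,t}|\le C\sqrt{d_l}\quad\text{if $a_{ij}>0$ at subiteration $t$}.
\end{equation}
Taking $j=i$ shows that $z_{i,t}$ and $\xi_{i,t}$ stay within $C\sqrt{d_l}$ of $z_{i,l}$. The union of the $B$ graphs is connected, so $|z_{i,l}-z_{j,l}|\le C\sqrt{d_l}$ for all $i,j$.

Write $z_i=z_{i,l}$, $\lambda_i=\lambda_{i,l}$ and $\bar z=M^{-1}\sum_iM_{i,l-1}z_i$. Then $|z_i-\bar z|\le C\sqrt{d_l}$ and $\sum_i\lambda_i=q-M\bar z$. Expanding the squares around $\bar z$ gives $|\bar z-\xi^\dagger|^2_M\le2\Delta_l$ and
\begin{equation}\label{eq:split}
\Delta_l\le\half|\bar z-\xi^\dagger|^2_M+Cd_l+\sum_iD_{i,l}(\xi^\dagger).
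\end{equation}

\emph{3) Multipliers in cases (a) and (b).} The subdifferential of a sum of proper convex functions is the sum of the subdifferentials when the relative interiors of their domains have a common point \cite[Thm.~23.8]{Rock}. Here $x$ is such a point in case (a), and $x^\circ$ in case (b). So $\lambda_i=\pi_i+\chi_i$ with $\pi_i\in\partial h_i(z_i)$ and $\chi_i\in\ran\Gamma_i^\top$. Likewise there are $\pi_i^\dagger\in\partial h_i(\xi^\dagger)$ with $q-M\xi^\dagger-\sum_i\pi^\dagger_i\in\sum_i\ran\Gamma_i^\top$. The vector
\[
q-M\xi^\dagger-\sum_i(\pi_i^\dagger+\chi_i)=M(\bar z-\xi^\dagger)+\sum_i(\pi_i-\pi_i^\dagger)
\]
therefore lies in $\sum_i\ran\Gamma_i^\top$. A fixed linear right inverse of the summation map writes it as $\sum_i\chi_i'$, with $\chi'_i\in\ran\Gamma_i^\top$.

Put $\lambda^\dagger_i=\pi_i^\dagger+\chi_i+\chi_i'$ and $\Lambda=\sum_i|\pi_i-\pi_i^\dagger|$. Then
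\[
\lambda_i^\dagger\in\partial g_i(\xi^\dagger),\qquad\sum_i\lambda_i^\dagger=q-M\xi^\dagger,\qquad\sum_i|\lambda_i^\dagger-\lambda_i|\le C(\sqrt{\Delta_l}+\Lambda).
\]
The subgradient inequality at $\xi^\dagger$ gives
\[
\sum_iD_{i,l}(\xi^\dagger)\le\sum_i(\lambda_i^\dagger-\lambda_i)^\top(\xi^\dagger-z_i)=-|\bar z-\xi^\dagger|^2_M+\sum_i(\lambda_i^\dagger-\lambda_i)^\top(\bar z-z_i).
\]
Insert this in \eqref{eq:split} and absorb the term $C\sqrt{d_l\Delta_l}$ by Young's inequality. The result is
\begin{equation}\label{eq:key}
\Delta_l\le Cd_l+C\Lambda\sqrt{d_l}.
\end{equation}

\emph{4) Case (a).} Here $\Lambda\le\kappa\sum_i|z_i-\xi^\dagger|\le C\sqrt{\Delta_l}$, so \eqref{eq:key} gives $\Delta_l\le Cd_l$ with some $C>1$. Thus $\Delta_{l+B}\le(1-1/C)\Delta_l$, and $\Delta_{l^*}\le C\rho^{2l^*}\sigma^2$.

\emph{5) Case (b).} For $|\xi-x^\circ|\le r$ we have $h_i(z_i)+\pi_i^\top(\xi-z_i)\le h_i(x)+\beta^2$. Maximize over $\xi$, and note that $\chi_i$ is orthogonal to $x-z_i$ and to $x^\circ-x$. This gives
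\[
r|\pi_i|+\lambda_i^\top(x^\circ-x)\le D_{i,l}(x)+\beta^2 .
\]
Summing over $i$ and using \eqref{eq:sums} and $E_l(x)\le C\sigma^2$, we get $\sum_i|\pi_i|\le C(\sigma^2+\beta^2)$. The same argument with $(\xi^\dagger,\lambda^\dagger_i)$ in place of $(z_i,\lambda_i)$ bounds $\sum_i|\pi_i^\dagger|$, because by \eqref{eq:apr}
\[
\sum_i\big(g_i(x)-g_i(\xi^\dagger)-\lambda_i^{\dagger\top}(x-\xi^\dagger)\big)=f(x)-f(\xi^\dagger)-\half|x-\xi^\dagger|^2_M\le C\sigma^2 .
\]
Since $d_l\le C\sigma^2$, inequality \eqref{eq:key} becomes $\Delta_l\le K\sqrt{d_l}$ with $K=C(\sigma+\sigma^2+\beta^2)$. We may assume $\Delta_{l^*}>0$. Then $\Delta_{l+B}\le\Delta_l-\Delta_l^2/K^2$, so $1/\Delta_{l+B}\ge1/\Delta_l+1/K^2$. Hence $\Delta_{l^*}\le CK^2/l^*$.

\emph{6) Case (c).} We use a quantitative form of the argument in \cite{BD}. Now $D_{i,l}(\xi^\dagger)=\lambda_i^\top(z_i-\xi^\dagger)$, so
\[
\sum_iD_{i,l}(\xi^\dagger)=\sum_i\lambda_i^\top(z_i-\bar z)+(q-M\xi^\dagger)^\top(\bar z-\xi^\dagger)-|\bar z-\xi^\dagger|^2_M .
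\]
The vector $q-M\xi^\dagger$ is normal to $X$ at $\xi^\dagger$, so the middle term is at most $C\sigma\dist(\bar z,X)$. As $z_i\in X_i$, inequality \eqref{eq:split} yields
\begin{equation}\label{eq:keyc}
\Delta_l\le Cd_l+C\sqrt{d_l}\sum_i|\lambda_{i,l}|+C\sigma\varpi(C\sqrt{d_l}).
\end{equation}

We may assume $\sigma>0$. For $0\le j<m:=\lfloor(l^*-1)/B\rfloor$, put $t_j=\sqrt{d_{1+jB}}$ and $T_j=\sigma+t_0+\dots+t_j$. By \eqref{eq:loc}, \eqref{eq:sums} and \eqref{eq:steps}, $\sum_i|\lambda_{i,1+jB}|\le CT_j$. Since $\sum_jt_j^2\le\Delta_1\le C\sigma^2$, we have $T_j\le C\sigma\sqrt{j+1}$. With $\eta=\min_jt_jT_j$, it follows that
\[
C\sigma^2\ge\sum_{j<m}t_j^2\ge\frac{\eta^2}{C\sigma^2}\sum_{j<m}\frac1{j+1}.
\]
Thus $\eta\le C\epsilon\sigma^2$, and at a minimizing index $t_j\le\eta/\sigma\le C\epsilon\sigma$. Applying \eqref{eq:keyc} with $l=1+jB$ gives
\[
\Delta_{l^*}\le\Delta_l\le C\epsilon\sigma^2+C\sigma\varpi(C\epsilon\sigma),
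\]
as required. \qed

\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

The function $J_{j,k}$ is a quadratic plus $\sum_{t>j}\sum_ig_{i,t}(u_t)$. The Hessian $\mathcal A$ of the quadratic is block tridiagonal, its off-diagonal blocks have norm $\|Q^{-1}F\|$, and
\[
e^\top\mathcal Ae=|e_j|^2_{\Omega^c_j}+\sum_{t=j+1}^k\big(|e_t-Fe_{t-1}|^2_{Q^{-1}}+|e_t|^2_\Theta\big).
\]
Choose $K$ with $F-KH$ Schur stable, and write
\[
e_t=(F-KH)e_{t-1}+KHe_{t-1}+(e_t-Fe_{t-1}).
\]
This stable recursion has finite $\ell^2$ gain, and $\Omega^c_j$ is uniformly positive definite. Hence $\mathcal A\ge c_1I$ for some $c_1>0$ independent of $j$ and $k$.

Let $e=u'-u$. The nonquadratic part is convex and separable in time, so $b=\mathcal Ae+\pi$ with $\pi_{t'}^\top e_{t'}\ge0$ for each $t'$. Fix $t$, and let $W$ be block diagonal with blocks $\gamma^{|t-t'|}I$. Then
\[
\|W\mathcal AW^{-1}-\mathcal A\|\le2(\gamma^{-1}-1)\|Q^{-1}F\|\le c_1/2
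\]
for $\gamma<1$ close enough to one. Consequently
\[
\tfrac{c_1}2|We|^2\le(We)^\top W\mathcal Ae\le(We)^\top Wb .
\]
It follows that $|e_t|\le|We|\le(2/c_1)|Wb|\le(2/c_1)\sum_{t'}\gamma^{|t-t'|}|b_{t'}|$. \qed

\end{document}
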